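\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\St}{{\rm St}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Identifiable Analytic Families on Compact Manifolds: \\ A Sharp Gap in the {\L}ojasiewicz Exponent and \\ Global Optimality from Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some non-convex problems with orthogonality constraints have {\L}ojasiewicz exponent $1/2$ for every choice of the data, so that line-search methods always converge linearly. We prove two general theorems about this phenomenon. They concern a finite-dimensional affine family of analytic objectives on a compact connected analytic manifold. The family is assumed to be identifiable: the part of the objective that varies with the data can have any gradient at a given point, and can have any given point as its unique non-degenerate minimizer. First, the worst-case exponent of such a family is either $1/2$ or at least $3/4$. Accordingly, either the Armijo gradient method converges linearly on every instance, or on some instance, with small steps and a suitable starting point, its objective error decays no faster than $k^{-2}$. Second, if every instance grows quadratically at its local minimizers, then every second-order critical point of every instance is a global minimizer. In fact, a single spurious local minimizer forces some instance to have a local minimizer with exponent at least $3/4$. The value $3/4$ is optimal in both results. On connected Stiefel manifolds, they apply to the linear perturbations of any analytic objective and to all finite-dimensional rotation-invariant spaces of polynomial objectives.
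\end{abstract}

\section{Introduction}
A structured optimization problem is usually a whole family of problems, with a fixed feasible set and an objective that depends affinely on the data. We write it as
\begin{equation}\label{eq:problem}
\min_{x\in M} f(x), \qquad f\in\cF=F+\cV,
\end{equation}
where $M$ is a compact manifold, $F$ is a fixed function (often zero), and $\cV$ is a finite-dimensional space of functions. Eigenvalue problems, Procrustes problems, phase synchronization and rank-one tensor approximation are all of this form. The speed of a descent method near a critical point $x$ is governed by the exponent $\theta$ in the {\L}ojasiewicz inequality
\begin{equation}\label{eq:loj}
|f(y)-f(x)|^{\theta}\le\eta\,\|\grad f(y)\| \quad\mbox{for all $y$ near $x$};
\end{equation}
see~\cite{AMA05,SU15}. The exponent $1/2$ yields linear convergence, while $2/3$ and $3/4$ yield objective errors $O(k^{-3})$ and $O(k^{-2})$ after $k$ steps. Liu, Wu and So~\cite{LWS15} proved that $\tr(X^TAXB)$ has exponent $1/2$ on the Stiefel manifold $\St(m,n)=\{X\in\R^{m\times n}\mid X^TX=I_n\}$ for \emph{all} symmetric $A$ and $B$. They proposed studying other structured non-convex problems in the same way. Exponents have since been determined for a number of families; see, e.g.,~\cite{GLCY16,ZMWY19,JO26,CPQ26}. For quadratic functions with a linear term on the sphere, Gao et al.~\cite{GLCY16} showed that the worst-case exponent is $3/4$, although individual critical points can have exponent $2/3$~\cite{CPQ26}. For a single analytic function, exponent $1/2$ is equivalent to the Morse--Bott property~\cite{F20}, and the order of degeneracy otherwise bounds the exponent from below~\cite{AH26}. At local minimizers, exponent $1/2$ is also equivalent to quadratic growth and to a local error bound~\cite{RB23}. Families have been studied in submanifold geometry as well. By results of Ozawa~\cite{O86} and Wiesendorf~\cite{W14}, the squared distance functions on a compact submanifold of Euclidean space are all Morse--Bott exactly when the submanifold is \emph{taut}, that is, when the non-degenerate ones are perfect Morse functions. Extending work of Thorbergsson~\cite{T83}, Wiesendorf~\cite{W26} recently derived tautness from the Dupin condition. In the present language, that condition excludes the simplest critical points of exponent $2/3$.

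Two questions are left open by this work. Can the worst case of a family be only slightly worse than in~\cite{LWS15}, for instance $2/3$? And what does fast local convergence to minimizers, for all data, say about whether those minimizers are global? We answer both for analytic families on compact connected manifolds that are \emph{identifiable} (Definition~\ref{def:id}). Theorem~\ref{thm:gap} shows that the worst-case exponent never lies strictly between $1/2$ and $3/4$. Thus, any bound below $3/4$ that is valid for all data improves automatically to $1/2$. Theorem~\ref{thm:global} shows that quadratic growth at all local minimizers of all instances rules out spurious local minimizers. Its hypothesis involves no saddle points and no comparison between the values of different minimizers. Theorem~\ref{thm:rate} translates both results into convergence rates of line-search methods.

The difference from the results on taut submanifolds is that we do not assume the absence of cubic degeneracies. We have to deduce it, and this cannot be done locally. For example, on the real line the family of monic cubics is identifiable and has worst-case exponent exactly $2/3$, and all its local minimizers are non-degenerate and spurious. Our proof orders the family by a cone of non-negative functions. A degeneracy of the wrong kind can always be moved strictly upward in this order, and we show that on a compact manifold this process must meet an obstruction. The model for the order is the Tait--Kneser theorem on nested osculating circles~\cite{GTT13}, and the use of maximal elements for a cone follows Bishop and Phelps~\cite{BP63}. The last step in the proof of Theorem~\ref{thm:global} is the one-dimensional case of the linking cycle argument of Bott and Samelson~\cite{BS58}, as used in~\cite{T83,W14}.

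Throughout, $M$ is a compact connected real-analytic manifold without boundary, of dimension $d\ge1$, with a smooth Riemannian metric. The function $F$ and the members of $\cV$ are real-analytic, and $\cV$ contains the constants. Since $\cV$ is finite-dimensional, convergence in $\cF$ implies uniform convergence of derivatives of every order. We write $\grad$ and $\Hess$ for the Riemannian gradient and Hessian, $\nabla$ and $D^2$ for derivatives in a chart, and $\avg(v)$ for the mean of $v$ over $M$. The \emph{index} of a critical point is the number of negative eigenvalues of its Hessian. A critical point of index zero is called \emph{second-order critical}.

\section{Background and Main Results}
\subsection{Critical Points and Their Exponents}
Let $x$ be a critical point of an analytic function $f$. We denote by $\theta(f,x)$ the infimum of all $\theta\in[1/2,1)$ for which~\eqref{eq:loj} holds with some $\eta>0$. By the splitting lemma~\cite{AGV85}, there is an analytic chart $(u,w)$ centered at $x$ in which
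\begin{equation}\label{eq:split}
f(u,w)=f(x)+\varphi(u)+Q(w),\qquad \varphi(u)=O(|u|^3),
\end{equation}
where $Q$ is a non-degenerate quadratic form. We call it a \emph{splitting chart}. If $\varphi\equiv0$, then $f$ is \emph{Morse--Bott} at $x$. In this case the nearby critical points form a submanifold tangent to $\ker\Hess f(x)$, along which the value and the index are constant. Otherwise,
\[
\varphi(u)=P(u)+O(|u|^{r+1})
\]
for a non-zero homogeneous polynomial $P$ of degree $r\ge3$, which we call the \emph{leading form}. The following facts are known~\cite{F20,RB23,AH26}. They show in particular that the Morse--Bott property does not depend on the chart.

\begin{prop}\label{prop:local}
If $\varphi\equiv0$, then~\eqref{eq:loj} holds with $\theta=1/2$. Otherwise $\theta(f,x)\ge1-1/r$, and this bound is at least $3/4$ when $P\ge0$. If $x$ is a local minimizer, then each of the following is equivalent to $\varphi\equiv0$:
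\begin{enumerate}
\item[(i)] $\theta(f,x)<3/4$.
\item[(ii)] (Quadratic Growth) There is an $\eta>0$ such that $f(y)-f(x)\ge\eta\dist(y,\{f=f(x)\})^2$ for all $y$ near $x$.
\end{enumerate}
\end{prop}
\begin{proof}
When $\varphi\equiv0$, the inequalities follow at once from~\eqref{eq:split}. Otherwise, choose $v$ with $P(v)\ne0$. At the point $y=(tv,0)$ we have $|f(y)-f(x)|=\Theta(t^r)$ and $\|\grad f(y)\|=O(t^{r-1})$ as $t\downarrow0$. Hence $\theta(f,x)\ge1-1/r$. If $P\ge0$, then $r$ is even, so $r\ge4$. At a local minimizer we have $P\ge0$ and $Q\ge0$, so (i) fails. Moreover, $f>f(x)$ on a ball around $y$ of radius proportional to $t$, so (ii) fails.
\end{proof}

\subsection{Identifiable Families}
\begin{defi}\label{def:id}
The family $\cF=F+\cV$ is \emph{identifiable} if the following hold for every $x\in M$:
\begin{enumerate}
\item[(A1)] Every tangent vector at $x$ equals $\grad v(x)$ for some $v\in\cV$.
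\item[(A2)] Some $g_x\in\cV$ satisfies $g_x(x)=0$, $g_x>0$ on $M\setminus\{x\}$, and $\Hess g_x(x)\succ0$.
\end{enumerate}
\end{defi}
For a submanifold $M\subset\R^N$, both conditions hold as soon as $\cV$ contains the proximal terms $\|\cdot-z\|^2$, $z\in\R^N$. If $M$ lies in a sphere, as Stiefel manifolds do, then it suffices that $\cV$ contain the affine functions. Section~\ref{sec:ex} shows that rotation-invariant families, including that of~\cite{LWS15}, become identifiable once their symmetry is factored out.

\subsection{Line-Search Methods}
Let $R:TM\to M$ be a smooth retraction; i.e., $R(x,0)=x$ and the differential of $R(x,\cdot)$ at $0$ is the identity. Fix $\beta,c\in(0,1)$. Given a trial step $\gamma>0$, the Armijo gradient method is
\begin{equation}\label{eq:method}
x_{k+1}=R\left(x_k,-\alpha_k\grad f(x_k)\right),
\end{equation}
where $\alpha_k$ is the largest of $\gamma,\beta\gamma,\beta^2\gamma,\ldots$ for which $f(x_{k+1})\le f(x_k)-c\alpha_k\|\grad f(x_k)\|^2$. The search directions used in~\cite{LWS15} are negative gradients for suitable metrics on $\St(m,n)$, so they are included.

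\subsection{Main Results}
For $j=0,\ldots,d$, let $\theta_j(\cF)$ be the supremum of $\theta(f,x)$ over all $f\in\cF$ and all critical points $x$ of $f$ of index at most $j$. Thus, $\theta_d(\cF)$ is the worst-case exponent of the family.

\begin{thm}[Exponent Gap]\label{thm:gap}
Let $\cF$ be identifiable and $0\le j\le d$. Then exactly one of the following holds:
\begin{enumerate}
\item[(i)] Every $f\in\cF$ is Morse--Bott at all its critical points of index at most $j$.
\item[(ii)] Some $f\in\cF$ has a critical point of index at most $j$ at which it is not Morse--Bott and, in some splitting chart, has a non-negative leading form.
\end{enumerate}
In particular, either $\theta_j(\cF)=1/2$ or $\theta_j(\cF)\ge3/4$.
\end{thm}

\begin{thm}[Global Optimality from Quadratic Growth]\label{thm:global}
Let $\cF$ be identifiable. Then the following are equivalent:
\begin{enumerate}
\item[(i)] Every $f\in\cF$ has exponent less than $3/4$ at each of its local minimizers.
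\item[(ii)] Every $f\in\cF$ has quadratic growth at each of its local minimizers.
\item[(iii)] For every $f\in\cF$, all second-order critical points are global minimizers, and they form a connected submanifold along which $f$ is Morse--Bott.
\end{enumerate}
\end{thm}

We prove these theorems in Section~\ref{sec:pf}. Their algorithmic consequences, proved in the appendix, are as follows.

\begin{thm}[Convergence Rates]\label{thm:rate}
Let $\cF$ be identifiable, and consider the method~\eqref{eq:method}.
\begin{enumerate}
\item[(a)] If $\theta_d(\cF)<3/4$, then the iterates converge R-linearly to a critical point for all $f\in\cF$, $\gamma>0$ and $x_0\in M$.
\item[(b)] Otherwise, there are an $f\in\cF$, a critical point $x^*$ of $f$, and an even integer $r\ge4$ such that for every sufficiently small $\gamma$, some starting point gives
\begin{equation}\label{eq:slow}
\dist(x_k,x^*)=\Theta\left(k^{-1/(r-2)}\right),\qquad f(x_k)-f(x^*)=\Theta\left(k^{-r/(r-2)}\right).
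\end{equation}
These errors are $\Omega(k^{-1/2})$ and $\Omega(k^{-2})$, respectively. If some member of $\cF$ has a second-order critical point that is not a global minimizer, then this case occurs, and $x^*$ can be taken to be a local minimizer of $f$.
\item[(c)] If the conditions in Theorem~\ref{thm:global} hold, then for every $f\in\cF$, every sufficiently small $\gamma$ (depending on $f$) and almost every $x_0$, the iterates converge R-linearly to a global minimizer.
\end{enumerate}
\end{thm}

\section{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:global}}\label{sec:pf}
We first construct the cone that orders $\cF$. We then show how to move degenerate critical points upward in this order, and prove that this cannot always be possible. The two theorems follow in the last step. Throughout the section, $\cF$ is identifiable.

\subsection{Preliminary Observations}
We may assume that $x\mapsto g_x$ is continuous. Indeed, by (A1), the spaces $\cV_y=\{v\in\cV\mid v(y)=0,\ \grad v(y)=0\}$ have constant dimension, and so they vary continuously with $y$. Fix an inner product on $\cV$. For $y$ near $x$, the orthogonal projection of $g_x$ onto $\cV_y$ has positive definite second derivative on a fixed coordinate ball around $x$ and is positive outside that ball. Hence it satisfies (A2) at $y$. Since (A2) is preserved by convex combinations, a partition of unity gives a continuous choice.

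For $(x,y)$ near the diagonal of $M\times M$, we have $\Hess g_x(y)\succ0$. Away from the diagonal, $g_x(y)$ is bounded below by a positive constant. By compactness, there are $a,b>0$ such that
\begin{equation}\label{eq:ab}
\Hess g_x(y)+b\,g_x(y)I\succeq 2a\avg(g_x)I\quad\mbox{for all }x,y\in M.
\end{equation}
Define
\[
\cK=\left\{\kappa\in\cV \mid \kappa\ge0 \mbox{ and } \Hess\kappa+b\,\kappa I\succeq a\avg(\kappa)I \mbox{ everywhere on } M\right\}.
\]
This is a closed convex cone. The linear functional $\avg$ is positive on $\cK\setminus\{0\}$, so its sublevel sets in $\cK$ are compact.

\begin{prop}\label{prop:cone}
The cone $\cK$ has the following properties:
\begin{enumerate}
\item[(i)] If $\kappa_i\in\cV$ are non-negative and $\kappa_i/t_i\to g_x$ for some $t_i>0$ and $x\in M$, then $\kappa_i\in\cK\setminus\{0\}$ for all large $i$.
\item[(ii)] If $f\in\cF$, $\kappa\in\cK$, and $f+\kappa$ has a critical point with value $0$ and singular Hessian, then
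\[
a\avg(\kappa)\le\max_{y\in M}\|\Hess f(y)+b\,f(y)I\|.
\]
\end{enumerate}
\end{prop}
\begin{proof}
Part (i) follows from the factor $2$ in~\eqref{eq:ab}. For (ii), let $y$ be the critical point and $e$ be a unit null vector of the Hessian. Then
\[
0=\Hess(f+\kappa)(y)[e,e]+b\,(f+\kappa)(y)\ge\Hess f(y)[e,e]+b\,f(y)+a\avg(\kappa). \qedhere
\]
\end{proof}

Since $\cV$ contains the constants, it suffices to study critical points with value zero. Put
\[
Z_j(f)=\{x\in M\mid f(x)=0,\ \grad f(x)=0,\mbox{ and $x$ has index at most } j\}.
\]
The index is lower semicontinuous, so $\{(x,f)\mid x\in Z_j(f)\}$ is closed in $M\times\cF$. If $f$ is Morse--Bott at every point of $Z_j(f)$, then $Z_j(f)$ is a disjoint union of finitely many compact connected submanifolds without boundary, each tangent to the kernel of the Hessian.

\subsection{Raising a Degenerate Critical Point}
Call a critical point \emph{positive} if, in some splitting chart, $\varphi$ takes positive values arbitrarily close to $0$. The Hessian at a positive critical point is singular. The next two results are proved in the appendix.

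\begin{prop}\label{prop:raise1}
Let $f\in\cF$ and $x\in Z_j(f)$. Suppose that in some splitting chart at $x$ there is a leading form that takes a negative value. Then there is a $\kappa\in\cK\setminus\{0\}$ such that $Z_j(f+\kappa)$ contains a positive critical point.
\end{prop}

The proof rescales $f$ near $x$ and produces a critical point with a cubic degeneracy. The essential point is that a \emph{non-negative} perturbation achieves this.

The leading form does not decide local minimality, as $\varphi(u)=u_1^4-u_2^6$ shows. For Theorem~\ref{thm:global} we therefore need a second construction, which uses a mountain pass near $x$.

\begin{prop}\label{prop:raise2}
Let $f\in\cF$, and suppose that $x\in Z_0(f)$ is not a local minimizer of $f$. Then there is a $\kappa\in\cK\setminus\{0\}$ such that $f+\kappa$ fails to be Morse--Bott at some point of $Z_0(f+\kappa)$.
\end{prop}

\subsection{An Obstruction to Raising}
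By Proposition~\ref{prop:cone}(ii), repeated raising stays in a bounded set. This is not yet a contradiction, because a limit of degenerate functions can be Morse--Bott. To handle such limits, we describe the functions near a Morse--Bott function.

Suppose that $f$ is Morse--Bott at every point of $Z_j(f)$, and let $S$ be a component of $Z_j(f)$. The normal bundle of $S$ is the sum $E_-\oplus E_+$ of the negative and positive spectral subspaces of $\Hess f$. For small $\delta>0$, the normal exponential map identifies
\[
U_S=\{(s,w_-,w_+)\mid s\in S,\ w_\pm\in E_\pm(s),\ |w_\pm|\le\delta\}
\]
with a neighborhood of $S$. Take $\delta$ small and $h\in\cF$ close to $f$. On each fiber of $U_S$, the function $h$ is then strongly concave in $w_-$ and strongly convex in $w_+$. By the implicit function theorem, its restriction to the fiber has an interior critical point $\sigma_h(s)=(s,\sigma_h^-(s),\sigma_h^+(s))$ that depends smoothly on $s$. By concavity and convexity, this critical point is unique and
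\[
\psi_h(s):=h(\sigma_h(s))=\min_{w_+}\max_{w_-}h(s,w_-,w_+).
\]
When $S=M$, this just says that $\psi_h=h$.

\begin{lemma}\label{lem:tube}
For $h,h'\in\cF$ sufficiently close to $f$, the following hold:
\begin{enumerate}
\item[(i)] If $h\le h'$ on $M$, then $\psi_h\le\psi_{h'}$ on $S$.
\item[(ii)] If $h$ has a positive critical point in $U_S$ with value $0$, then $\psi_h>0$ somewhere on $S$.
\item[(iii)] Suppose that $h$ is Morse--Bott at every point of $Z_j(h)$. Then either all components of $Z_j(h)\cap U_S$ have dimension less than $\dim S$, or $Z_j(h)\cap U_S=\sigma_h(S)$ and $\psi_h\equiv0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the minimax formula. For (iii), all critical points of $h$ in $U_S$ lie on the connected manifold $\sigma_h(S)$. A compact submanifold of $\sigma_h(S)$ without boundary and of full dimension is open and closed, so it equals $\sigma_h(S)$.

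For (ii), let $x$ be the positive critical point, and suppose that $\psi_h\le0$. Then $h\le0$ on the submanifold
\[
N=\{(s,w_-,\sigma_h^+(s))\mid s\in S,\ |w_-|<\delta\},
\]
which contains $x$. Thus $\Hess h(x)$ is negative semidefinite on $T_xN$, and it is positive definite on the complementary $w_+$-directions. Its number of positive eigenvalues therefore equals the codimension of $N$. Take a splitting chart that witnesses the positivity of $x$, and write $h=\varphi(u)-|z_-|^2+|z_+|^2$ in it. Let $D_u$ be the disc obtained by fixing $u$, setting $z_-=0$, and letting $z_+$ vary. The Hessian is positive definite on $T_xD_0$, so $T_xD_0$ and $T_xN$ are complementary. By transversality, $D_u$ meets $N$ for all small $u$. At an intersection point we have $\varphi(u)\le h\le0$. This contradicts the positivity of $x$.
\end{proof}

We can now prove the global part of the argument.

\begin{prop}\label{prop:stop}
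Fix $j$, and suppose that $\cF$ has the following property:
\begin{enumerate}
\item[(R)] Whenever $f\in\cF$ fails to be Morse--Bott at some point of $Z_j(f)$, there is a $\kappa\in\cK\setminus\{0\}$ such that $Z_j(f+\kappa)$ contains a positive critical point.
\end{enumerate}
Then every $f\in\cF$ is Morse--Bott at all its critical points of index at most $j$.
\end{prop}
\begin{proof}
Suppose not. By (R), the set
\[
\cA_0=\{f\in\cF\mid Z_j(f)\mbox{ contains a positive critical point}\}
\]
is non-empty. Let $\cA$ be its closure. As $M$ is compact, every member of $\cA$ has a critical point with value $0$ and singular Hessian. Hence, by Proposition~\ref{prop:cone}(ii), the set $(f+\cK)\cap\cA$ is compact for each $f\in\cA$. Let $f^*$ maximize $\avg$ over this set. Since $\cK+\cK\subset\cK$, the function $f^*$ is \emph{maximal}, in the sense that
\[
(f^*+\cK)\cap\cA=\{f^*\}.
\]

By (R), a maximal function $f$ is Morse--Bott at every point of $Z_j(f)$. We may therefore define
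\[
\nu(f)=(n_d,n_{d-1},\ldots,n_0),
\]
where $n_t$ is the number of $t$-dimensional components of $Z_j(f)$. The lexicographic order on such vectors is a well-order. Fix a maximal $f$ for which $\nu(f)$ is least.

Choose $f_i\in\cA_0$ with $f_i\to f$, together with positive critical points $x_i\in Z_j(f_i)$. After passing to a subsequence, $x_i$ converges to a point in some component $S_1$ of $Z_j(f)$. By Proposition~\ref{prop:cone}(ii), the differences $f_i^*-f_i\in\cK$ are bounded. Every limit point $\kappa$ of these differences satisfies $\kappa\in\cK$ and $f+\kappa\in\cA$, so $\kappa=0$ by the maximality of $f$. Thus $f_i^*\to f$.

Take disjoint neighborhoods $U_S$ of the components $S$ of $Z_j(f)$, and let $i$ be large. Then $Z_j(f_i^*)$ lies in their union. By Lemma~\ref{lem:tube}(iii), in passing from $Z_j(f)$ to $Z_j(f_i^*)$, each component $S$ is replaced either by one component of the same dimension or by finitely many components (possibly none) of smaller dimension.

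For $S_1$, the second alternative holds. Indeed, $\psi_{f_i}$ is positive somewhere on $S_1$ by Lemma~\ref{lem:tube}(ii). Since $f_i^*\ge f_i$, Lemma~\ref{lem:tube}(i) shows that $\psi_{f_i^*}\not\equiv0$ on $S_1$.

Let $t$ be the largest dimension of a component for which the second alternative holds. Then $n_d,\ldots,n_{t+1}$ are unchanged and $n_t$ decreases. Hence $\nu(f_i^*)<\nu(f)$. As $f_i^*$ is maximal, this contradicts the choice of $f$.
\end{proof}

\subsection{Completing the Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The two alternatives exclude each other. If (ii) fails, then every leading form at a critical point of index at most $j$ takes a negative value. Proposition~\ref{prop:raise1} then gives (R), and Proposition~\ref{prop:stop} gives (i). The statement about $\theta_j(\cF)$ follows from Proposition~\ref{prop:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
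By Proposition~\ref{prop:local}, each of (i) and (ii) says that every member of $\cF$ is Morse--Bott at its local minimizers. This is implied by (iii). We assume it and prove (iii).

We first verify (R) for $j=0$. Suppose that $f$ is not Morse--Bott at $x\in Z_0(f)$. Then $x$ is not a local minimizer. Proposition~\ref{prop:raise2} gives a $\kappa\in\cK\setminus\{0\}$ and a point $y\in Z_0(f+\kappa)$ at which $f+\kappa$ is not Morse--Bott. Choose a splitting chart at $y$. If its leading form takes a positive value, then $y$ is positive. Otherwise the leading form takes a negative value, and Proposition~\ref{prop:raise1} gives a $\kappa'\in\cK$ such that $Z_0(f+\kappa+\kappa')$ contains a positive point. Thus (R) holds. By Proposition~\ref{prop:stop}, every member of $\cF$ is Morse--Bott at all its second-order critical points.

Next, we show that a Morse function $f\in\cF$ has only one local minimizer. Let $x$ be a critical point of index one, and normalize $f(x)=0$. Let $\tau>0$ be the least number with $\Hess(f+\tau g_x)(x)\succeq0$. Since $\Hess f(x)$ is positive definite on a hyperplane, the kernel of $\Hess(f+\tau g_x)(x)$ is a line. The form $\Hess f(x)$ is negative on this line. The component $\Gamma$ of $Z_0(f+\tau g_x)$ through $x$ is a compact connected one-dimensional manifold, that is, a circle, and it is tangent to the line. On $\Gamma\setminus\{x\}$ we have $f=-\tau g_x<0$. Hence the two local components of $\{f<0\}$ at $x$ are joined by a path in $\{f<0\}$.

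It follows that no critical point of index one merges two components of a sublevel set of $f$. Neither does a critical point of higher index, since its attaching sphere is connected. Each local minimizer creates a component, and $M$ is connected. So $f$ has exactly one local minimizer.

Now let $f\in\cF$ be arbitrary, and let $x$ be second-order critical. For $\epsilon>0$, the point $x$ is a non-degenerate local minimizer of $f+\epsilon g_x$. By (A1) and the parametric transversality theorem, Morse functions are dense in $\cF$. A sequence of them converging to $f+\epsilon g_x$ has local minimizers converging to $x$, and these minimizers are global. Hence $x$ is a global minimizer of $f+\epsilon g_x$. Letting $\epsilon\downarrow0$, we see that $x$ is a global minimizer of $f$.

Finally, the global minimizers of $f$ form a finite disjoint union of compact connected submanifolds. Suppose that $S$ and $S'$ are two of them, and take $x\in S$. For small $\epsilon>0$, the function $f+\epsilon g_x$ has a local minimizer near $S'$. Its value there exceeds $\min f$, which is the value at $x$. This contradicts the preceding paragraph.
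\end{proof}

\section{Applications and Examples}\label{sec:ex}
\subsection{Orthogonality Constraints}
Let $m>n$, so that $\St(m,n)$ is connected and ${\rm SO}(m)$ acts transitively on it. The function $g_X(Y)=\frac12\|Y-X\|_F^2=n-\tr(X^TY)$ is affine in $Y$. Hence the linear perturbations of any analytic objective form, together with the constants, an identifiable family. Theorems~\ref{thm:gap} and~\ref{thm:global} give the following.

\begin{coro}\label{cor:tilt}
Let $F$ be analytic on $\St(m,n)$, where $m>n$, and put $F_C(X)=F(X)+\tr(C^TX)$. If $F$ has a critical point with exponent greater than $1/2$, then some $F_C$ has a critical point with exponent at least $3/4$. If $F$ has a non-global local minimizer or a disconnected set of global minimizers, then some $F_C$ has a local minimizer with exponent at least $3/4$.
\end{coro}

For example, the last assertion applies to every even analytic function with finitely many global minimizers, and hence to $\tr(X^TAXB)$ for generic $A$ and $B$.

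Families without linear terms may violate (A2), because their members need not distinguish $X$ from, say, $-X$. For rotation-invariant families this causes no difficulty.

\begin{coro}\label{cor:inv}
Let $m>n$, and let $\mathcal W$ be a finite-dimensional space of polynomial functions on $\St(m,n)$ that is invariant under the substitutions $X\mapsto OX$, $O\in{\rm SO}(m)$. Then the worst-case exponent of $\mathcal W$ is either $1/2$ or at least $3/4$. If all members of $\mathcal W$ have exponent less than $3/4$ at their local minimizers, then all their second-order critical points are global minimizers.
\end{coro}
\begin{proof}
We may assume that $\mathcal W$ contains the constants and some non-constant function. Let $\pi:\St(m,n)\to\R^N$ have as its components a basis of $\mathcal W$ that is orthonormal for the invariant measure. Then $\pi$ is equivariant for an orthogonal representation of ${\rm SO}(m)$. Its image $M$ is an orbit, hence a compact connected analytic submanifold of a sphere, and $\pi$ is a submersion onto $M$. The members of $\mathcal W$ are the pullbacks of the affine functions on $M$, which form an identifiable family. Pullback by a surjective submersion preserves criticality, the index, local and global minimality, and the exponent. Now apply Theorems~\ref{thm:gap} and~\ref{thm:global}.
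\end{proof}

For fixed $B$, the functions $\tr(X^TAXB)$ with $A$ symmetric form such a space. Thus the classical absence of spurious local minimizers for this problem is a formal consequence of the local inequality in~\cite{LWS15}.

\subsection{Sharpness}
\paragraph{The value $3/4$.} Consider the quadratic polynomials on $\St(2,1)$, that is, the trigonometric polynomials of degree at most two. This family is identifiable. A non-zero member has at most four zeros counted with multiplicity, so all exponents are at most $3/4$. The member $(1-\cos t)^2$ attains this value, and $\cos2t+\epsilon\cos t$ has a spurious local minimizer for small $\epsilon>0$. Hence $3/4$ cannot be increased in Theorem~\ref{thm:gap}, and ``less than'' cannot be replaced by ``at most'' in Theorem~\ref{thm:global}. By~\cite{GLCY16}, quadratic polynomials on spheres have worst-case exponent $3/4$ in higher dimensions as well.

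\paragraph{The hypotheses.} The monic cubics show that compactness cannot be dropped from either theorem. Neither can (A2). Let $M$ be the plane curve with polar equation $\rho=2+\cos2t$, and let $\cF$ consist of the affine functions, so that (A1) holds. The curvature of $M$ is a positive multiple of $12+12\cos2t-3\cos^22t$, which has four zeros, all simple. Hence every degenerate critical point of a non-constant member has $r=3$. The worst-case exponent is exactly $2/3$, and quadratic growth holds at all local minimizers. However, the vertical coordinate $(3-2\sin^2t)\sin t$ has two non-degenerate global minimizers, and a small tilt makes one of them spurious.

\paragraph{The converse.} The absence of spurious local minimizers does not by itself imply quadratic growth. Consider $x^TAx+2v^Tx$ on the unit sphere in $\R^3$, where $A={\rm Diag}(0,0,1)$ is fixed and $v$ varies. At a second-order critical point with multiplier $\mu$, the matrix $A-\mu I$ is positive semidefinite on the tangent plane. This plane meets $\ker A$ non-trivially, so $\mu\le0$ and $A-\mu I\succeq0$. The point is therefore a global minimizer. Yet, up to a constant, the family contains $(1-x_3)^2$, which grows quartically.

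\section{Conclusion}
For identifiable analytic families on compact connected manifolds, the worst-case {\L}ojasiewicz exponent is either $1/2$ or at least $3/4$, and quadratic growth at all local minimizers makes all second-order critical points globally optimal. Both statements concern the family as a whole. They assert that a slow instance exists, not that a typical instance is slow. Two questions remain open. One is whether the implication from (ii) to (iii) in Theorem~\ref{thm:global} holds for smooth families that are not analytic. The other is whether it holds when quadratic growth is assumed only at global minimizers.

\section*{Appendix}
\appendix
\section{Proof of Proposition~\ref{prop:raise1}}
Work in the given splitting chart, and put $g=g_x$ and $H=D^2g(0)$. After a linear change of $u$, we may assume that $H[(u,0),(u,0)]=|u|^2$. Let $v_0$ minimize $P$ on the unit sphere, and write $P(v_0)=-p<0$. The optimality conditions on the sphere and Euler's identity give
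\[
\nabla P(v_0)=-rp\,v_0,\qquad D^2P(v_0)v_0=-r(r-1)p\,v_0,\qquad D^2P(v_0)\succeq-rp\,I\ \mbox{ on } v_0^\perp.
\]

By (A1), there are functions $\ell_\xi\in\cV$, depending linearly on a vector $\xi$ in the $u$-space, such that $\ell_\xi(y)=H[(\xi,0),y]+O(|y|^2)$ for $y=(u,w)$ near $0$. For $\epsilon>0$ and $\lambda,\zeta\in\R$, define
\begin{equation}\label{eq:kappa1}
\kappa=\epsilon^{r-2}\left(\lambda g-\epsilon\,\ell_\xi+\epsilon^2\zeta\right)
\end{equation}
and
\[
G_\epsilon(v,z)=\epsilon^{-r}(f+\kappa)\left(\epsilon v,\epsilon^{r/2}z\right).
\]
Since $r\ge3$, Taylor's formula shows that $G_\epsilon$ extends to $\epsilon=0$ as a smooth function of $(\sqrt\epsilon,v,z,\lambda,\xi,\zeta)$, with
\[
G_0(v,z)=P(v)+Q(z)+\frac\lambda2|v|^2-\xi^Tv+\zeta.
\]

Fix $v=v_0$, and consider the following equations in the unknowns $(z,\lambda,\xi,\zeta)$:
\begin{equation}\label{eq:system}
\nabla_zG_\epsilon=0,\qquad\det D^2_{(v,z)}G_\epsilon=0,\qquad\nabla_vG_\epsilon=0,\qquad G_\epsilon=0.
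\end{equation}
At $\epsilon=0$, they have the solution
\[
z_0=0,\qquad\lambda_0=r(r-1)p,\qquad\xi_0=r(r-2)p\,v_0,\qquad\zeta_0=\tfrac12(r-1)(r-2)p.
\]
The matrix $D^2P(v_0)+\lambda_0I$ annihilates $v_0$ and is positive definite on $v_0^\perp$. Hence the determinant in~\eqref{eq:system} has a simple zero at $\lambda_0$. With the equations and unknowns ordered as above, the Jacobian at $\epsilon=0$ is block triangular with invertible diagonal blocks. By the implicit function theorem, \eqref{eq:system} has a solution for all small $\epsilon>0$, and it tends to $(z_0,\lambda_0,\xi_0,\zeta_0)$. We use this solution in~\eqref{eq:kappa1}.

The point $x'=(\epsilon v_0,\epsilon^{r/2}z)$ is then a critical point of $f+\kappa$ with value $0$. For small $\epsilon$, its Hessian has a one-dimensional kernel and the same index as $Q$. So $x'\in Z_j(f+\kappa)$. The third derivative of $G_\epsilon$ along a suitably oriented unit kernel vector tends to
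\[
D^3P(v_0)[v_0,v_0,v_0]=-r(r-1)(r-2)p\ne0.
\]
At a critical point, the third derivative on the kernel of the Hessian does not depend on the chart. Thus the function $\varphi$ at $x'$ is a function of one variable that vanishes to order exactly three, and $x'$ is positive.

It remains to show that $\kappa\in\cK\setminus\{0\}$. Since $\kappa/(\epsilon^{r-2}\lambda)\to g$, Proposition~\ref{prop:cone}(i) reduces this to the inequality $\kappa\ge0$. On $M$ we have $g\ge c_1\dist(\cdot,x)^2$ and $|\ell_\xi|\le c_2\dist(\cdot,x)$, with $c_1,c_2>0$ independent of $\epsilon$. As $\zeta>0$, it follows that $\kappa>0$ outside a ball of radius $O(\epsilon)$ around $x$. Inside this ball, write $y=\epsilon\hat y$ with $\hat y$ bounded. Then
\[
\epsilon^{-r}\kappa(y)=\frac{\lambda_0}2H[\hat y,\hat y]-H[(\xi_0,0),\hat y]+\zeta_0+o(1)\ge\zeta_0-\frac{|\xi_0|^2}{2\lambda_0}+o(1)=\frac{(r-2)p}{2(r-1)}+o(1),
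\]
uniformly in $\hat y$. This is positive for small $\epsilon$. \qed

\section{Proof of Proposition~\ref{prop:raise2}}
By the analytic Morse lemma, there is a chart centered at $x$ in which $g_x(z)=|z|^2/2$. For small $\rho>0$, the sphere $\Sigma_\rho=\{|z|=\rho\}$ is the entire level set $\{g_x=\rho^2/2\}$ in $M$.

\paragraph{A curve of mountain passes.} Consider the points $y\ne0$ in a small closed ball such that $f(y)<0$ and $y$ minimizes $f$ on $\Sigma_{|y|}$. They form a subanalytic set. Its closure contains $0$, because $x$ is not a local minimizer. The curve selection lemma (see, e.g.,~\cite{DM96}) gives an analytic arc in this set that tends to $0$. Parametrized by $\rho=|y|$, the arc is a convergent Puiseux series $y(\rho)$, so $|y'(\rho)|\to1$ as $\rho\downarrow0$. Likewise,
\[
f(y(\rho))=-p\rho^s(1+o(1))
\]
is a convergent Puiseux series, which may be differentiated term by term. Here $p>0$. Moreover $s\ge3$, because $\Hess f(x)\succeq0$ implies $f(z)\ge-C|z|^3$.

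By the multiplier rule,
\begin{equation}\label{eq:lagr}
\nabla f(y(\rho))+\lambda(\rho)y(\rho)=0
\end{equation}
for some $\lambda(\rho)$. Taking the inner product with $y'$ and using $y^Ty'=\rho$, we obtain $\lambda=-\rho^{-1}\frac{d}{d\rho}f(y(\rho))$. Hence
\[
\lambda=ps\rho^{s-2}(1+o(1)),\qquad\rho\lambda'=(s-2+o(1))\lambda.
\]
Write $y=y(\rho)$, and put $h=f+\lambda g_x-\zeta$, where
\begin{equation}\label{eq:zeta}
\zeta=f(y)+\frac{\lambda\rho^2}2=\left(\frac{s-2}{s}+o(1)\right)\frac{\lambda\rho^2}2.
\end{equation}
Then $y$ is a critical point of $h$ with value $0$, and $h\ge0$ on $\Sigma_\rho$. In particular, $D^2h(y)$ is positive semidefinite on $T_y\Sigma_\rho$. On the other hand, differentiating~\eqref{eq:lagr} gives
\[
D^2h(y)[y',y']=-\rho\lambda'<0.
\]

Let $\tau>0$ be the least number with $D^2(h+\tau g_y)(y)\succeq0$. This Hessian is singular, and it is positive definite on $T_y\Sigma_\rho$. Its kernel is therefore a line transversal to $\Sigma_\rho$. Since $g_y\to g_x$, we have $D^2g_y=I+o(1)$ uniformly on a fixed coordinate ball. Testing with $y'$ yields
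\begin{equation}\label{eq:tau}
\tau\ge(s-2-o(1))\lambda.
\end{equation}
Set $\kappa=\lambda g_x+\tau g_y-\zeta$. Then $f+\kappa=h+\tau g_y$ and $y\in Z_0(f+\kappa)$.

\paragraph{The perturbation lies in $\cK$.} On the fixed coordinate ball, \eqref{eq:tau} gives
\begin{align*}
\lambda g_x(z)+\tau g_y(z)&\ge(1-o(1))\left(\frac\lambda2|z|^2+\frac\tau2|z-y|^2\right)\\
&\ge(1-o(1))\frac{\lambda\tau}{\lambda+\tau}\cdot\frac{\rho^2}2\ \ge\ \left(\frac{s-2}{s-1}-o(1)\right)\frac{\lambda\rho^2}2.
\end{align*}
For small $\rho$, this exceeds $\zeta$ by~\eqref{eq:zeta}. Outside the ball, $g_x$ is bounded below by a positive constant, so $\lambda g_x>\zeta$ there. Thus $\kappa\ge0$. Since $\kappa/(\lambda+\tau)\to g_x$, Proposition~\ref{prop:cone}(i) shows that $\kappa\in\cK\setminus\{0\}$ for small $\rho$.

\paragraph{The perturbed function is not Morse--Bott.} Suppose that $f+\kappa$ is Morse--Bott at every point of $Z_0(f+\kappa)$. The component $\Gamma$ of this set through $y$ is then a circle that crosses $\Sigma_\rho$ transversally at $y$. On the connected set $\Gamma\setminus\{y\}$, the function $g_x$ takes values both above and below $\rho^2/2$. Hence $\Gamma\setminus\{y\}$ meets $\Sigma_\rho$. But $h=-\tau g_y<0$ on $\Gamma\setminus\{y\}$, whereas $h\ge0$ on $\Sigma_\rho$. This contradiction completes the proof. \qed

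\section{Proof of Theorem~\ref{thm:rate}}
Fix $f$ and an upper bound for $\gamma$. By smoothness and compactness, there is an $L>0$ such that
\[
f(R(x,-\alpha\grad f(x)))\le f(x)-\alpha(1-L\alpha)\|\grad f(x)\|^2
\]
for all $x\in M$ and $0\le\alpha\le\gamma$. Hence the Armijo steps are bounded away from zero, and there are $c_1,c_2>0$ with
\begin{equation}\label{eq:descent}
f(x_k)-f(x_{k+1})\ge c_1\|\grad f(x_k)\|^2,\qquad\dist(x_k,x_{k+1})\le c_2\|\grad f(x_k)\|.
\end{equation}
For analytic $f$, these inequalities imply that the iterates converge to a critical point $x^*$~\cite{AMA05,SU15}. Suppose that $f$ is Morse--Bott at $x^*$. Then~\eqref{eq:descent} and the inequality~\eqref{eq:loj} with $\theta=1/2$ show that $f(x_k)-f(x^*)$ decays geometrically. By~\eqref{eq:descent}, so do the step lengths, and the convergence is R-linear. Together with Theorem~\ref{thm:gap}, this proves (a).

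If $L\gamma\le1-c$, then the trial step is always accepted. The method then iterates the smooth map
\[
T(x)=R(x,-\gamma\grad f(x)).
\]
For small $\gamma$, the differential of $T$ is invertible everywhere. At a critical point it equals $I-\gamma\Hess f$. For a $C^1$ map with everywhere invertible differential, the starting points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set~\cite{LPPSJR19}. So for almost every $x_0$, the limit is second-order critical. Part (c) now follows from Theorem~\ref{thm:global}(iii).

For (b), Theorem~\ref{thm:gap} supplies an $f$ and a critical point $x^*$ with a leading form $P\ge0$, whose degree $r\ge4$ is even. If some member of $\cF$ has a non-global second-order critical point, then Theorem~\ref{thm:global} and Proposition~\ref{prop:local} supply such a pair with $x^*$ a local minimizer. It remains to construct an orbit of $T$ that satisfies~\eqref{eq:slow}.

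\paragraph{Reduction to the center manifold.} Use the splitting chart at $x^*$. Let $\mathsf G$ be the matrix of the metric, and change $u$ linearly so that the $uu$-block of $\mathsf G(0)$ is the identity. For small $\gamma$, all eigenvalues of $DT(x^*)$ are positive, and the eigenspace for the eigenvalue $1$ is $\{w=0\}$. By the center manifold theorem for maps~\cite{C81}, $T$ has a locally invariant $C^2$ manifold $w=\omega(u)$ with $\omega(0)=0$ and $D\omega(0)=0$.

Let $y=(u,\omega(u))$ and $\Delta=(\Delta_u,\Delta_w)=T(y)-y$. The definition of a retraction gives
\begin{equation}\label{eq:step}
\mathsf G(y)\Delta=-\gamma\nabla f(y)+O(|\nabla f(y)|^2).
\end{equation}
Thus $|\Delta|=\Theta(|\nabla f(y)|)=O(|u|^2)$. Invariance gives $|\Delta_w|=O(|u|\,|\Delta_u|)$. The $u$-component of~\eqref{eq:step} therefore reads $\Delta_u=-\gamma\nabla\varphi(u)+O(|u|\,|\Delta_u|)$. It follows that $\Delta$ and $\nabla f(y)$ are $O(|u|^{r-1})$. Since $Q$ is non-degenerate, so is $\omega(u)$. Consequently, the map $\Phi$ induced by $T$ on the center manifold satisfies
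\begin{equation}\label{eq:reduced}
\Phi^{\pm1}(u)=u\mp\gamma\nabla P(u)+O(|u|^r),\qquad f(u,\omega(u))-f(x^*)=P(u)+O(|u|^{r+1}).
\end{equation}

\paragraph{A slow orbit.} Let $\hat P$ be the restriction of $P$ to the unit sphere. Choose $\mu\in(0,\max\hat P)$ that is not a critical value of $\hat P$. Put $q(u)=P(u/|u|)$ and $\mathcal C=\{u\ne0\mid q(u)\ge\mu\}$. By~\eqref{eq:reduced},
\[
q(\Phi^{-1}(u))-q(u)=\gamma|u|^{r-2}\left(\|\grad\hat P(u/|u|)\|^2+O(|u|)\right).
\]
This difference tends to $0$ with $u$, and it is positive when $u$ is small and $q(u)$ is close to $\mu$. Hence, for small $\delta>0$, the map $\Phi^{-1}$ sends $\mathcal C\cap\{|u|\le\delta\}$ into $\mathcal C$. On the same set, Euler's identity gives
\begin{equation}\label{eq:radial}
|\Phi^{\pm1}(u)|=|u|\mp\gamma r\,q(u)|u|^{r-1}+O(|u|^r)=|u|\mp\Theta(|u|^{r-1}).
\end{equation}

Take a sequence of points of $\mathcal C$ that tends to $0$. Apply $\Phi^{-1}$ to each of them until the norm first reaches $[\delta/2,\delta]$. By~\eqref{eq:radial}, this takes finitely many steps, and the number of steps tends to infinity along the sequence. Let $u_0$ be a limit point of the resulting points. By continuity and the injectivity of $\Phi$, all forward iterates $u_k=\Phi^k(u_0)$ lie in $\mathcal C\cap\{|u|\le\delta\}$. Then~\eqref{eq:radial} gives $|u_{k+1}|^{2-r}-|u_k|^{2-r}=\Theta(1)$, so $|u_k|=\Theta(k^{-1/(r-2)})$. Since $P(u_k)=\Theta(|u_k|^r)$, the second formula in~\eqref{eq:reduced} shows that the orbit $x_k=(u_k,\omega(u_k))$ satisfies~\eqref{eq:slow}. \qed

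\end{document}
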